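\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Eigenvector Threshold for Angular Synchronization\\ on the Complete Graph by Barriers and Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In angular synchronization, $n$ angles are to be found, up to a common rotation, from noisy measurements of their differences. We consider Singer's model, in which every difference is measured and each measurement is, independently, exact with probability $p$ and uniformly random otherwise. The top eigenvector of the measurement matrix correlates with the true angles once $np^2$ exceeds $1$ by a fixed margin, and the correlation tends to $1$ when $np^2\to\infty$. We give a short, self-contained proof of this result in its known sharp form: the squared correlation is $\max\{0,1-1/(np^2)\}+o(1)$ in probability. The proof uses Schur complements, interlacing and the Efron--Stein inequality, and quotes no theorem about random matrices. Its main step is a deterministic inequality that yields the sharp bound on the largest eigenvalue of the noise, with no counting of paths and no comparison with Gaussian matrices. We also rederive the accompanying information theoretic bound, for angles that take a fixed finite number of values.
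\end{abstract}

\section{Introduction}
\label{sec:intro}

Angular synchronization asks for angles $\theta_1,\ldots,\theta_n$, given measurements $\delta_{ij}$ of the differences $\theta_i-\theta_j \bmod 2\pi$ along the $m$ edges of a graph. Exact measurements on a connected graph determine the angles up to a common rotation. The problem is harder when most measurements are outliers and we are not told which ones.

We work in the model of Singer \cite{Singer}. Independently for each edge $\{i,j\}$ with $i<j$,
\begin{equation}
\label{model}
\begin{array}{ll}
\delta_{ij}=\theta_i-\theta_j & \mbox{with probability } p,\\
\delta_{ij} \mbox{ is uniform on } [0,2\pi) & \mbox{with probability } 1-p,
\end{array}
\end{equation}
and $\delta_{ji}=-\delta_{ij}$. In the \emph{discretized} model the angles are multiples of $2\pi/L$, for an integer $L\ge2$, and the outliers are uniform on these $L$ values.

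For the complete graph, Singer's eigenvector method forms the Hermitian matrix $H$ with entries $H_{ij}=e^{\imath\delta_{ij}}$, $i\neq j$. A constant diagonal does not affect the eigenvectors, and we set $H_{ii}=p$ as in \cite{Singer}. Let $v$ be a unit eigenvector for the largest eigenvalue $\lambda_1(H)$. The estimate $\hat\theta_i$ is the argument of $v_i$, chosen arbitrarily if $v_i=0$. With $z_i=e^{\imath\theta_i}/\sqrt n$ and $\hat z_i=e^{\imath\hat\theta_i}/\sqrt n$, the correlations after and before rounding are
\[
\rho_1=|z^*\hat z|,\qquad \rho_2=|z^*v|=\cos\alpha,\qquad 0\le\alpha\le\pi/2 .
\]

The main result of \cite{Singer} is that $\rho_2$ is non-trivial above the threshold $p_c=1/\sqrt n$, and that it tends to $1$ as $np^2\to\infty$, with $\tan^2\alpha\approx(1-p^2)/(np^2)$. We prove it in the following sharp form. Throughout, $o_P(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$.

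\begin{theorem}
\label{thm:main}
Consider the model (\ref{model}), or its discretized version, on the complete graph. Let $p=p(n)\in(0,1]$ be any sequence and put $\tau=\max\{1,p\sqrt n\}$. Then
\begin{equation}
\label{main1}
\frac{\lambda_1(H)}{\sqrt n}=\tau+\frac1\tau+o_P(1),\qquad \rho_2^2=1-\frac1{\tau^2}+o_P(1).
\end{equation}
If $np^2\to\infty$, then moreover
\begin{equation}
\label{main2}
np^2\tan^2\alpha=1-p^2+o_P(1),\qquad \rho_1=1-o_P(1).
\end{equation}
\end{theorem}

Thus $\rho_2$ stays away from zero if $\liminf np^2>1$, and tends to zero if $\limsup np^2\le1$.

Singer obtains the threshold by adapting a theorem of F\'eral and P\'ech\'e \cite{FP} on rank-one deformations of Wigner matrices, whose proof counts long closed paths. He obtains the error term from a formal perturbation series. The transition is of the type discovered by Baik, Ben Arous and P\'ech\'e \cite{BBP}, and the limits in (\ref{main1}) are known. In particular, Romanov and Gavish \cite{RG} gave a rigorous analysis, with almost sure convergence, for all compact groups and for sufficiently dense random measurement graphs.

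The simplest existing route that we know has three steps; see \cite{BGN,PRS}, and \cite{Noiry} for a variant using spectral measures. One shows that the normalized noise matrix $W$ has $\lambda_1(W)\le2+o_P(1)$, proves that $z^*(x-W)^{-1}z$ converges to the Stieltjes transform of the semicircle law, and solves a scalar equation for the top eigenpair. The last step is easy. The first is the hardest and is normally quoted. Its constant matters, because in this argument any larger constant gives a larger threshold. It can be proved by counting paths \cite{FK,BY}, by expanding the resolvent beyond leading order at complex arguments \cite{CDF}, or by comparison with a Gaussian matrix \cite{BvH,Tropp}. The recent comparison of Tropp \cite{Tropp} rests on Lindeberg's method and on Stahl's theorem about the trace exponential.

Here we prove all three steps from first principles. For the first, we move a real number $x$ down towards the spectrum and stop when $\tr(x-W)^{-1}$ or $\tr(x-W)^{-2}$ reaches a prescribed level. Comparing this stopping point with those of the $n$ principal minors gives a deterministic bound on $\lambda_1(W)$, inequality (\ref{key}), in which the constant $2$ appears as $1+1$. For the second step we need only an expectation at a fixed real $x$. The eigenvector is then found by convexity.

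The use of a resolvent trace as a barrier is due to Batson, Spielman and Srivastava \cite{BSS}. It was applied to sample covariance matrices by Srivastava and Vershynin \cite{SV}, and with sharp constants by Chafa\"{\i} and Tikhomirov \cite{CT}, whose work is the closest to ours in method. These papers move the barrier through a sequence of rank-one updates, and \cite{CT} leaves open whether the method can be adapted to Wigner matrices. Our argument has no such iteration, and to our knowledge (\ref{key}) is new. The other ingredients are classical and are credited where they appear.

Section \ref{sec:method} sets up the decomposition of $H$ and the tools, and Section \ref{sec:random} proves Theorem \ref{thm:main}. Section \ref{sec:information} treats the converse result of \cite{Singer}: in the discretized model with fixed $L$, and for small $p$, no estimator is accurate unless $p$ is large compared with $\sqrt{n/m}$. Section \ref{sec:summary} summarizes and records which parts of \cite{Singer} we do not treat.

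\section{The Eigenvector Method and its Noise Matrix}
\label{sec:method}

An outlier contributes an entry of modulus one and mean zero, so $\E H=np\,zz^*$. We write
\[
\frac{H}{\sqrt n}=W+tzz^*,\qquad t=p\sqrt n,\qquad\mbox{and}\qquad \Lambda(s)=\lambda_1(W+szz^*),\quad s\in\mathbb{R}.
\]
The matrix $W$ is Hermitian with zero diagonal. Its entries above the diagonal are independent, and
\begin{equation}
\label{entries}
\E W_{ij}=0,\qquad \E|W_{ij}|^2=\frac{1-p^2}{n},\qquad |W_{ij}|\le\frac2{\sqrt n}.
\end{equation}

\subsection{Removing one vertex}

Let $W^{(i)}$ be $W$ without its $i$th row and column, let $u^{(i)}$ be a vector $u$ without its $i$th entry, and let $w_i$ be the $i$th column of $W$ without its $i$th entry. The vector $w_i$ is independent of $W^{(i)}$. If $\E_i$ denotes expectation given $W^{(i)}$, and the matrix $A$ depends only on $W^{(i)}$, then
\begin{equation}
\label{quad}
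\E_i\, w_i^*Aw_i=\frac{1-p^2}{n}\tr A .
\end{equation}

For real $x>\lambda_1(W)$ put $G=(x-W)^{-1}$ and $G^{(i)}=(x-W^{(i)})^{-1}$. By Cauchy's interlacing inequalities $\lambda_j(W)\ge\lambda_j(W^{(i)})\ge\lambda_{j+1}(W)$, both matrices are positive definite and
\begin{equation}
\label{interlace}
0\le\tr G^k-\tr (G^{(i)})^k\le\|G\|^k,\qquad k=1,2.
\end{equation}
In the linear system $(x-W)y=u$, the rows other than $i$ give $y^{(i)}=G^{(i)}(u^{(i)}+y_iw_i)$. Row $i$ then reads $(x-w_i^*G^{(i)}w_i)y_i=u_i+w_i^*G^{(i)}u^{(i)}$. Taking for $u$ the $i$th basis vector, for which $\|y\|^2=(G^2)_{ii}$, and then $u=z$, we obtain the Schur complement formulas
\begin{align}
G_{ii}&=\big(x-w_i^*G^{(i)}w_i\big)^{-1},\label{S1}\\
(G^2)_{ii}&=(G_{ii})^2\,\big(1+w_i^*(G^{(i)})^2w_i\big),\label{S2}\\
(Gz)_i&=G_{ii}\,\big(z_i+w_i^*G^{(i)}z^{(i)}\big).\label{S3}
\end{align}

\subsection{Fluctuations of convex functions}

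Let $X$ have independent coordinates, and let $X^j$ be $X$ with its $j$th coordinate replaced by an independent copy. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that every square integrable $f(X)$ satisfies
\[
\Var f(X)\le\sum_j\E\big(f(X)-f(X^j)\big)_+^2 ,\qquad\mbox{where } a_+=\max\{a,0\}.
\]
We need a standard consequence (compare \cite[Chapter 3]{BLM}). If the coordinates are complex with $|X_j|\le2/\sqrt n$, and $F$ is convex and $K$-Lipschitz for the Euclidean norm, then
\begin{equation}
\label{conc}
\Var F(X)\le\frac{16K^2}{n},\qquad \E\big(F(X)-\E F(X)\big)_+^{2k}\le C_k\Big(\frac{K^2}{n}\Big)^k,\quad k=1,2,\ldots,
\end{equation}
where $C_k$ depends only on $k$.

To prove it, rescale $F$ so that $4K=\sqrt n$. A subgradient $\gamma$ of $F$ at $X$ has $\|\gamma\|\le K$, and $F(X)-F(X^j)\le4|\gamma_j|/\sqrt n$. Hence $\sum_j(F(X)-F(X^j))_+^2\le1$, which gives $\Var F\le1$. Next, $f=(F-\E F)_+$ satisfies $f(X)^k-f(X^j)^k\le kf(X)^{k-1}(F(X)-F(X^j))_+$. The Efron--Stein inequality for $f^k$ therefore gives $\E f^{2k}\le(\E f^k)^2+k^2\,\E f^{2k-2}$. Since $\E f^2\le1$, and $k\le2k-2$ for $k\ge2$, induction on $k$ proves (\ref{conc}).

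As in \cite{AKV}, we use that $\Lambda(s)$ is a convex, $\sqrt2$-Lipschitz function of the entries of $W$ above the diagonal. Thus $\Var\Lambda(s)\le32/n$. By Chebyshev's inequality $\Lambda(s)=\E\Lambda(s)+o_P(1)$, and so for fixed $s$ and $x$,
\begin{equation}
\label{upgrade}
\begin{aligned}
\liminf_{n}\Pr\{\Lambda(s)\le x\}>0\quad&\Longrightarrow\quad\Lambda(s)\le x+o_P(1),\\
\liminf_{n}\Pr\{\Lambda(s)\ge x\}>0\quad&\Longrightarrow\quad\Lambda(s)\ge x-o_P(1).
\end{aligned}
\end{equation}
This is why first moment estimates will suffice to locate eigenvalues.

\section{Random Matrix Analysis of the Complete Graph Model}
\label{sec:random}

We first bound the noise, then find the limit of $\Lambda(s)$, and finally differentiate that limit.

\subsection{The largest eigenvalue of the noise}
\label{sec:edge}

For a Hermitian matrix $A$ of order $n$ or $n-1$, define the barrier
\[
b(A)=\min\big\{x>\lambda_1(A):\ \tr(x-A)^{-1}\le n\ \mbox{ and }\ \tr(x-A)^{-2}\le n^{3/2}\big\}.
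\]
Both traces decrease continuously from $\infty$ to $0$ on $(\lambda_1(A),\infty)$. So the minimum exists, and at least one of the two constraints is an equality there. Put
\[
b=b(W),\qquad b_i=b(W^{(i)}),\qquad B_i=(b_i-W^{(i)})^{-1},
\]
and
\[
Q=\max_i\,w_i^*B_iw_i,\qquad Y=n^{-3/2}\sum_{i=1}^n\big(1+w_i^*B_i^2w_i\big).
\]

Take $x=b$ in the definition of $G$ and $G^{(i)}$. By (\ref{interlace}) we have $b_i\le b$. Since $G^{(i)}$ and $B_i$ have the same eigenvectors, it follows that $G^{(i)}\preceq B_i$ and $(G^{(i)})^2\preceq B_i^2$. If $b>Q$, summing (\ref{S1}) and (\ref{S2}) over $i$ therefore gives
\[
\tr G\le\frac{n}{b-Q},\qquad \tr G^2\le\frac{n^{3/2}\,Y}{(b-Q)^2}.
\]
But $\tr G=n$ or $\tr G^2=n^{3/2}$, so $b-Q\le1$ or $b-Q\le\sqrt Y$. In every case,
\begin{equation}
\label{key}
\boxed{\ \lambda_1(W)<b\le Q+\max\{1,\sqrt Y\}.\ }
\end{equation}

The gain is that $B_i$, unlike $(b-W^{(i)})^{-1}$, is independent of $w_i$. Fix $\varepsilon>0$. Given $W^{(i)}$, the function $w\mapsto\|B_i^{1/2}w\|$ is convex and $K$-Lipschitz with $K^2=\|B_i\|\le(\tr B_i^2)^{1/2}\le n^{3/4}$. Its conditional mean at $w=w_i$ is at most $1$, by (\ref{quad}) and $\tr B_i\le n$. Using (\ref{conc}) with $k=8$ and a union bound,
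\[
\Pr\{Q>(1+\varepsilon)^2\}\le n\cdot C_8\,\varepsilon^{-16}\,(n^{-1/4})^8\longrightarrow0.
\]
Also, (\ref{quad}) and $\tr B_i^2\le n^{3/2}$ give $\E Y\le1+n^{-1/2}$. By Markov's inequality,
\[
\limsup_n\Pr\{Y>(1+\varepsilon)^2\}\le(1+\varepsilon)^{-2}<1.
\]
So by (\ref{key}), the probability that $\Lambda(0)=\lambda_1(W)\le(1+\varepsilon)^2+(1+\varepsilon)$ has a positive lower limit. We apply (\ref{upgrade}) and let $\varepsilon\to0$. The same argument applies to $-W$, and we conclude that, for every sequence $p(n)$,
\begin{equation}
\label{edge}
\|W\|\le2+o_P(1).
\end{equation}

\subsection{The largest eigenvalue in the presence of the signal}
\label{sec:outlier}

In this subsection we assume $p\to0$. We begin with Pastur's self-consistent equation \cite{Pastur}, which we need only at real points.

Fix real numbers $x_0<x$ and let $\Omega=\{\lambda_1(W)\le x_0\}$. We set $G=0$ outside $\Omega$. Likewise we let $G^{(i)}$ be $(x-W^{(i)})^{-1}$ on the larger event $\{\lambda_1(W^{(i)})\le x_0\}$ and $0$ outside it. Then $G^{(i)}$ depends only on $W^{(i)}$, and all these matrices have norm at most $M=1/(x-x_0)$. The estimates below are uniform in $i$. Put
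\[
g=\frac1n\tr G,\qquad \eta_i=\big(w_i^*G^{(i)}w_i-g\big)\mathbf{1}_\Omega .
\]
Given $W^{(i)}$, the variable $\|(G^{(i)})^{1/2}w_i\|$ is at most $2\sqrt M$ and has variance $O(1/n)$ by (\ref{conc}). Hence its square $w_i^*G^{(i)}w_i$ also has conditional variance $O(1/n)$. On $\Omega$, the conditional mean of this square is $g+O(p^2+1/n)$, by (\ref{quad}) and (\ref{interlace}). Therefore $\E\eta_i^2\to0$. Formula (\ref{S1}) becomes
\begin{equation}
\label{diag}
(x-g)\,G_{ii}=1+\eta_iG_{ii}\qquad\mbox{on }\Omega,
\end{equation}
and averaging over $i$ gives
\begin{equation}
\label{self}
\big(g(x-g)-1\big)\mathbf{1}_\Omega=o_P(1).
\end{equation}

If $0<x<2$, then $g(x-g)\le x^2/4<1$, so (\ref{self}) forces $\Pr(\Omega)\to0$. This holds for every $x_0<2$, and together with (\ref{edge}) it shows that
\begin{equation}
\label{zero}
\Lambda(0)=2+o_P(1).
\end{equation}

From now on let $x=r+1/r$ with $r>1$, and take $x_0\in(2,x)$. Then $\Pr(\Omega)\to1$ by (\ref{edge}), and (\ref{self}) says that $(g-r)(g-1/r)=o_P(1)$. To exclude the root $r$, apply this to some $r'\in(1,r)$ as well. The trace of the resolvent decreases to the right of the spectrum, and $r'+1/r'<x$, so $g\le r'+o_P(1)$. Hence $g=1/r+o_P(1)$. On $\Omega$, (\ref{diag}) can be rewritten as $rG_{ii}-1=(g-1/r+\eta_i)G_{ii}$. Since $g$ and $G_{ii}$ are bounded,
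\[
\max_i\,\E\,(G_{ii}-1/r)^2\longrightarrow0 .
\]

The variable $\xi_i=w_i^*G^{(i)}z^{(i)}$ satisfies $\E\xi_i=0$ and $\E|\xi_i|^2\le M^2/n$, by independence and (\ref{entries}). Formula (\ref{S3}) remains true outside $\Omega$, where both sides vanish. So, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{iso}
\Big|\E\,z^*Gz-\frac1r\Big|=\Big|\sum_i\bar z_i\,\E\Big[\Big(G_{ii}-\frac1r\Big)(z_i+\xi_i)\Big]\Big|
\le o(1)\sum_i|z_i|\Big(|z_i|+\frac{M}{\sqrt n}\Big)\longrightarrow0 .
\end{equation}

Now fix $s\ge0$ and let $Z=s\,z^*Gz$, so that $0\le Z\le sM$ and $\E Z\to s/r$. On $\Omega$, multiplying $x-W-szz^*$ by $G^{1/2}$ on both sides shows that
\[
\Lambda(s)\le x\quad\Longleftrightarrow\quad I-s\,G^{1/2}zz^*G^{1/2}\succeq0\quad\Longleftrightarrow\quad Z\le1 .
\]
If $r>s$, then $\liminf\Pr\{Z\le1\}>0$ by Markov's inequality, and (\ref{upgrade}) gives $\Lambda(s)\le r+1/r+o_P(1)$. If $r<s$, then $\liminf\Pr\{Z>1\}>0$, because $\E Z\le1+sM\Pr\{Z>1\}$, and (\ref{upgrade}) gives $\Lambda(s)\ge r+1/r-o_P(1)$.

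For $s>1$ we let $r$ tend to $s$ from both sides. For $s\le1$ we let $r$ decrease to $1$, and use $\Lambda(s)\ge\Lambda(0)$ and (\ref{zero}) for the lower bound. The result is that for each fixed $s\ge0$,
\begin{equation}
\label{limit}
\Lambda(s)=\ell(s)+o_P(1),\qquad
\ell(s)=\left\{\begin{array}{ll}2,&0\le s\le1,\\ s+1/s,&s\ge1.\end{array}\right.
\end{equation}

\subsection{The correlation with the true angles}
\label{sec:correlation}

Convergence in probability can be checked along subsequences, so we may assume that $t=p\sqrt n$ has a limit $t_*\in[0,\infty]$.

Suppose first that $t_*<\infty$. Then $p\to0$ and (\ref{limit}) applies. The function $\Lambda$ is $1$-Lipschitz, so $\lambda_1(H)/\sqrt n=\Lambda(t)=\ell(t_*)+o_P(1)$. For the eigenvector we use the Hellmann--Feynman principle in its convex form, familiar from statistical mechanics. Testing $W+szz^*$ on $v$ gives $\Lambda(s)\ge\Lambda(t)+(s-t)\rho_2^2$ for every $s$. Thus, for $h>0$,
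\[
\frac{\Lambda(t)-\Lambda(t-h)}{h}\le\rho_2^2\le\frac{\Lambda(t+h)-\Lambda(t)}{h}.
\]
(The left inequality with $h=t$ is the bound used in \cite{Singer}.) Let $n\to\infty$ and then $h\to0$; if $t_*=0$, use $\rho_2^2\ge0$ in place of the left inequality. Since $\ell$ is differentiable, also at $s=1$, we get $\rho_2^2=\ell'(t_*)+o_P(1)$. The derivative is $0$ for $t_*\le1$ and $1-1/t_*^2$ for $t_*\ge1$, which proves (\ref{main1}) in this case.

Suppose next that $t\to\infty$, with no restriction on $p$. By (\ref{edge}) we may work on the event $\|W\|\le3$, where $|\Lambda(t)-t|\le3$. Let $P=I-zz^*$ and choose the phase of $v$ so that $z^*v=\cos\alpha$. Applying $P$ to the eigenvector equation gives
\[
\Lambda(t)\,Pv=PWv .
\]
Hence $\sin\alpha=\|Pv\|=O(1/t)$, and so $\|v-z\|=O(1/t)$. Substituting this back, and using $t+z^*Wz\le\Lambda(t)\le t+v^*Wv$, we find
\begin{equation}
\label{large}
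t\tan\alpha=\|PWz\|+O(1/t),\qquad \Lambda(t)=t+z^*Wz+O(1/t).
\end{equation}
Both $z^*Wz$ and $\|Wz\|$ are convex and $\sqrt2$-Lipschitz in the entries above the diagonal, so their variances are $O(1/n)$. By (\ref{entries}), $\E\,z^*Wz=0$ and $\E\|Wz\|^2=(1-p^2)(1-1/n)$. Therefore $z^*Wz=o_P(1)$ and
\[
\|PWz\|^2=\|Wz\|^2-(z^*Wz)^2=1-p^2+o_P(1).
\]
Now (\ref{large}) gives (\ref{main1}) and the first part of (\ref{main2}).

Finally, among vectors whose entries all have modulus $1/\sqrt n$, none is closer to $v$ than $\hat z$. In particular $\|\hat z-v\|\le\|z-v\|$, so $1-\rho_1\le\frac12\|\hat z-z\|^2\le2\|v-z\|^2=o_P(1)$. This completes the proof of Theorem \ref{thm:main}. \hfill$\square$

\section{The Information Theoretic Bound}
\label{sec:information}

Singer complements his analysis with a converse, based on Fano's inequality: in the discretized model, accurate recovery fails below thresholds of the form $c(L)\sqrt{n/m}$. We keep his idea of revealing all angles but one, and replace the entropy estimates by Le Cam's comparison of two distributions (see \cite[Chapter 2]{Tsybakov}). This handles every constant multiple of $\sqrt{n/m}$ at once. For the related question of detecting the signal, see \cite{PWBM}.

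We identify the $L$ possible angles with the integers modulo $L$, and put
\[
\kappa(d)=\Big(1-\frac1L\Big)\Big(1-\sqrt{1-e^{-2Ldp^2}}\Big),\qquad d\ge0 .
\]
This function is positive, decreasing and convex.

\begin{theorem}
\label{thm:converse}
Consider the discretized model on any graph with $n\ge2$ vertices and $m$ edges, with independent uniform angles and $Lp^2\le1/2$. For any estimator of the $n(n-1)$ differences $\theta_i-\theta_j$, the expected fraction of wrong estimates is at least $\kappa(2m/n)$. If $L$ is fixed, $n\to\infty$, $p\to0$ and $mp^2/n$ stays bounded, then the probability that all the estimates are right tends to zero.
\end{theorem}

\begin{proof}
Reveal every angle except $a=\theta_i$. Only the $d_i$ measurements at vertex $i$ carry information about $a$. The values $\delta_{ij}+\theta_j$ are independent samples from the law $\mu_a$ that gives mass $p+q$ to $a$ and mass $q=(1-p)/L$ to each other value. Our assumption implies $p\le1/2$, so for $a\ne0$,
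\[
\beta:=\sum_y\sqrt{\mu_a(y)\mu_0(y)}=1-\big(\sqrt{p+q}-\sqrt q\big)^2\ge1-\frac{p^2}{4q}\ge1-\frac{Lp^2}{2}\ge e^{-Lp^2}.
\]
Let $\nu_a$ be the joint law of the $d_i$ samples. Factoring $\nu_a-\nu_0=(\sqrt{\nu_a}-\sqrt{\nu_0})(\sqrt{\nu_a}+\sqrt{\nu_0})$ and using the Cauchy--Schwarz inequality, we see that the total variation distance between $\nu_a$ and $\nu_0$ is at most $\sqrt{1-\beta^{2d_i}}$. Any guess $\hat a$ is therefore right with probability
\begin{equation}
\label{guess}
\frac1L\sum_a\nu_a\{\hat a=a\}\le\frac1L\sum_a\nu_0\{\hat a=a\}+\frac{L-1}{L}\sqrt{1-\beta^{2d_i}}\le1-\kappa(d_i).
\end{equation}
A correct estimate of $\theta_i-\theta_j$ yields a correct guess of $a$, so that estimate is wrong with probability at least $\kappa(d_i)$. The average degree is $2m/n$, and Jensen's inequality gives the first assertion.

For the second, note that at least $n/2$ vertices have degree at most $4m/n$. Choose a set $S$ of $k$ of them, with $k$ fixed, and reveal all angles outside $S$. With probability at least $1-k^2p$, every measurement inside $S$ is an outlier. Given this event, the angles in $S$ are observed through $k$ independent experiments of the kind above, each with at most $4m/n$ samples. Their posterior law is a product, so the best probability of guessing them all is the product of the best individual probabilities. By (\ref{guess}), all estimates are right with probability at most $k^2p+(1-\kappa(4m/n))^k$. Since $\kappa(4m/n)$ stays away from zero, we conclude by letting $n\to\infty$ and then $k\to\infty$.
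\end{proof}

For fixed $L$ and $p=o(\sqrt{n/m})$, the bound $\kappa(2m/n)$ tends to $1-1/L$, the error rate of blind guessing. On the complete graph with fixed $L$, the two theorems match. If $np^2$ stays bounded, every estimator gets a positive expected fraction of the differences wrong. If $np^2\to\infty$, then $\rho_1\to1$ in probability, so rounding $\hat\theta_i-\hat\theta_j$ to the nearest multiple of $2\pi/L$ gets all but a vanishing fraction right.

\section{Summary and Further Applications}
\label{sec:summary}

We have derived the threshold $p_c=1/\sqrt n$, the limiting correlation and the leading error term of the eigenvector method on the complete graph. The same Schur complement formulas were used twice: at the barrier, to bound the noise, and at a fixed real point, to locate the top eigenvalue.

The argument uses little about angles. In Section \ref{sec:edge} only an upper bound on the variances was needed, and the constant $2$ in the bound on the entries affects only the constants in (\ref{conc}). That subsection therefore proves the F\"uredi--Koml\'os bound $\|W\|\le2+o_P(1)$ for all real or complex Hermitian matrices with zero diagonal whose entries above the diagonal are independent, centered, bounded by $O(n^{-1/2})$ and of variance at most $1/n$. If all these variances equal $1/n$, the rest of Section \ref{sec:random} gives the limits $\ell(s)$ and $\ell'(s)$ for the top eigenvalue of $W+szz^*$ and the squared correlation of its eigenvector with $z$, for any deterministic unit vector $z$ and any fixed $s\ge0$.

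Some topics in \cite{Singer} are not treated here. We do not reprove the fluctuation laws for the top eigenvalue that are quoted there, since the proof does not need them. In the window $np^2\to1$ we show that $\rho_2\to0$, but do not determine its order. We also do not address the semidefinite relaxation or the approximate analysis of the eigenvector method on other graphs, such as small-world graphs.

\end{document}
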